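# EXACT MINIMAX ERROR OF SENSING-AWARE CLASSIFICATION IN EVERY DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An object $X$ is to be classified from noisy high-dimensional measurements $Y=hX+Z$ when the sensing vector $h$ is only partly known. Orten, Ishwar, Karl, Saligrama and Pien showed that a truncated projection rule attains the Bayes risk if $h$ comes from a fixed square-summable sequence. We determine the minimax error probability for every set of possible sensing vectors. The answer is exact up to a vanishing additive term and a factor $1+o(1)$ in the sample size, uniformly in the dimension. It is the Bayes risk of a sensor that retains a fraction of the signal energy, and this fraction is determined by a Gaussian denoising problem. The object may be non-Gaussian, and the optimal rule need not know its distribution or the noise level. We also show that one rule performs, at every $h$, as well as if $h$ were known up to the order and signs of its entries. Examples are worked out.

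***Index Terms*—** Classification, minimax risk, latent variables, denoising, high-dimensional data

## 1. INTRODUCTION

Imaging devices and sensor arrays produce many measurements of an object whose relevant state is simple. Labeled examples are usually scarce, so performance depends on what is known in advance about the sensing mechanism. One would like to compute what any given piece of such knowledge is worth.

Orten et al. [1] studied this question with a Gaussian scalar object, a sensing vector $h\in\mathbb R^p$, and $n$ samples per class at fixed signal-to-noise ratio. Their main result for unknown $h$ [1, Theorem 3] has two parts. Projection on the difference of sample means fails when $n\ll p\ll n^2$. Truncating that difference attains the Bayes risk when $h$ is the initial segment of a fixed $\ell_2$ sequence. Thresholding was later shown to succeed when the sorted entries decay polynomially or exponentially and $p$ is subexponential in $n/\log n$ (see [2] and the account in [3]). If $h$ is unrestricted and $p/n\to\infty$, no rule beats guessing in the worst case [3]. Minimax rates, up to constant or logarithmic factors, are known for latent factor classification [4], for smooth signals [5], and for subspace estimation under general constraints [6].

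Exact formulas are available for the related Bayesian problem of low-rank matrix estimation. They cover product priors [7], non-product priors whose free energy concentrates [8–10], and certain very sparse priors [11]. They assume that all distributions are known, and they describe an average over $h$.

We obtain the exact worst-case classification error in a setting that allows:

- An arbitrary set of possible sensing vectors
- An arbitrary relation between $p$ and $n$
- Unknown object distributions with finite fourth moments
- An unknown noise level

The main result is Theorem 2. It includes the consistency result of [1], and it also gives the error throughout the range between the Bayes risk and $1/2$.

Our potential function is the replica-symmetric potential of [7–10]. The Bayesian step, Theorem 1, uses a sample-by-sample form of the adaptive interpolation of Barbier and Macris [12], with a continuous-time concentration argument in the manner of Reeves [9]. The main new steps remove the prior and the concentration assumption. A link between denoising and compressed sensing of a similar kind appears in [13]. Theorem 3 builds on the comparison of permutation and product mixtures from compound decision theory [14, 15].

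Section 2 defines the problem and the quantities in the formula. Section 3 treats three levels of prior knowledge. Section 4 evaluates the formula in examples, and Section 5 concludes.

## 2. PROBLEM DEFINITION

The two classes are equally likely. Under class $i\in\{0,1\}$ we observe
$$Y_i=hX_i+Z_i,\qquad X_i\in\mathbb R,\quad Z_i\sim\mathcal N(0,\sigma_z^2I_p),$$
with $X_i$ and $Z_i$ independent. After rescaling the data and $X_i$, we take $\sigma_z=\|h\|=1$. A rule that does not know the noise level sees all data multiplied by an unknown positive constant.

The training set has $n$ independent samples from each class, grouped into $n$ pairs. Let $P=(P_0,P_1)$ be the laws of $X_0,X_1$. Let $P_M^\delta(h)$ be the misclassification probability of a possibly randomized rule $\delta$, averaged over the training set. For a nonempty set $\mathcal H$ of unit vectors, define
$$R_n(\mathcal H)=\inf_\delta\sup_{h\in\mathcal H}P_M^\delta(h),$$
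where $\delta$ may use $P$ and $\sigma_z$.

**The object.** For $q\in[0,1]$, consider the scalar observation $\sqrt q\,X_i+\xi$ with $\xi\sim\mathcal N(0,1)$. Let $B(q)$ be its Bayes classification error. Then $B$ is nonincreasing, $B(0)=1/2$, and $B(1)$ is the Bayes risk for known $h$. With $D$ denoting relative entropy, put
$$K(q)=\sum_{i=0}^1D(\sqrt q\,X_i+\xi\,\|\,\xi).$$
For the Gaussian object $X_i\sim\mathcal N(m_i,\sigma_x^2)$ of [1], with $m_1>m_0$ and in the original units,
$$B(q)=Q\left(\frac{(m_1-m_0)/2}{\sqrt{\sigma_x^2+\sigma_z^2/(q\|h\|^2)}}\right),\qquad K(q)=(a+b)q-\log(1+bq).\tag{1}$$
Here $Q$ is the normal tail function, $a=\|h\|^2(m_0^2+m_1^2)/(2\sigma_z^2)$ and $b=\|h\|^2\sigma_x^2/\sigma_z^2$.

In general $K(0)=0$, $K$ is continuously differentiable, and the I-MMSE identities [16] give, for $q>0$,
$$2K'(q)=\sum_i\mathbb E\big[\mathbb E(X_i\mid\sqrt qX_i+\xi)^2\big],\qquad 2K''(q)=\sum_i\mathbb E\big[\operatorname{Var}(X_i\mid\sqrt qX_i+\xi)^2\big].$$
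Let $\mathcal P_\Lambda$ consist of the pairs $P$ with $\mathbb EX_i^4\le\Lambda$ and $K''\ge1/\Lambda$ on $(0,1]$. By Jensen's inequality, every pair with finite fourth moments, not both deterministic, lies in some $\mathcal P_\Lambda$. On this class $0\le2K'\le L:=2\sqrt\Lambda$. The total variation bound for Gaussian shifts also gives $|B(q)-B(q')|\le C|q-q'|^{1/2}$.

**The sensor.** Let $A_t=th+W_t$, where $W$ is standard Brownian motion in $\mathbb R^p$. A *denoiser* $\eta$ is a measurable family of estimators $\eta_t(A_t)$ with values in the unit ball. Its risk and its *curve* at $h$ are
$$e_{\eta,h}(t)=\mathbb E\|\eta_t(A_t)-h\|^2,\qquad \Psi_{\eta,h}(\tau)=\frac12\int_0^\tau\big(1-e_{\eta,h}(t)\big)\,dt.\tag{2}$$
Curves are $3/2$-Lipschitz. Call a curve *regular* if it is convex with slopes in $[0,1/2]$. For a prior $\pi$, let $\eta_\pi$ be the posterior mean. If $\pi$ is supported on the unit sphere, the averaged curve $\Psi_\pi=\int\Psi_{\eta_\pi,h}\,\pi(dh)$ is regular.

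**The formula.** For a curve $\Psi$ and a sample size $x>0$, let $q_x(\Psi)$ be the smallest maximizer over $[0,1]$ of
$$\Phi_x(\Psi;q)=\Psi\big(2xK'(q)\big)+x\big[K(q)-qK'(q)\big].\tag{3}$$
Finally, set
$$q_x(\mathcal H)=\sup_\eta\inf_{h\in\mathcal H}q_x(\Psi_{\eta,h}).\tag{4}$$
We will show that $R_n(\mathcal H)$ is asymptotically $B(q_n(\mathcal H))$.

## 3. ANALYSIS OF OPTIMAL SENSING-AWARE RULES

Throughout, $n\to\infty$ with $\Lambda$ fixed. The dimension, the pair $P\in\mathcal P_\Lambda$, and all priors and denoisers may vary with $n$. Since the worst case can be chosen for each $n$, the resulting $o(\cdot)$ terms are uniform in these choices.

Put $T=(2L+2)n$. Write $\Psi_1\succeq\Psi_2$ if, uniformly over subintervals of $[0,T]$, the increment of $\Psi_1$ is at least that of $\Psi_2$ minus $o(n)$. Write $\Psi_1\approx\Psi_2$ if the curves differ by $o(n)$ on $[0,T]$. A *near-maximizer* of $\Phi_x$ is a point whose value is within $o(n)$ of the maximum. For regular $\Psi$, define
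$$J(u)=\sup_{\tau\ge0}\big[u\tau/2-\Psi(\tau)\big],\qquad F(x)=\sup_{u\in[0,1]}\big[xK(u)-J(u)\big].$$

**Lemma 1.** *a) If $\Psi$ is regular, then $F(x)=\max_q\Phi_x(\Psi;q)$. If also $x=\alpha n$ with $\alpha\in(0,2]$ fixed, and $q$ is a near-maximizer, then*
$$F(y)\ge F(x)+(y-x)K(q)-o(n),\qquad0\le y\le2n.\tag{5}$$
*b) Fix $0<\alpha<\alpha'\le2$. If $\Psi_1\succeq\Psi_2$ and one of the two is regular, then $q_{\alpha'n}(\Psi_1)\ge q_{\alpha n}(\Psi_2)-o(1)$.*

*Proof:* a) Convexity gives $\Psi(\tau)=\max_{u\in[0,1]}[u\tau/2-J(u)]$. Hence
$$\Phi_x(\Psi;q)=\max_u\big[xK(u)-J(u)-x\Gamma(u,q)\big],$$
where $\Gamma(u,q)=K(u)-K(q)-K'(q)(u-q)\ge(u-q)^2/(2\Lambda)$. Maximizing over $q$ gives $F(x)$. At a near-maximizer $q$, the optimal $u$ satisfies $u-q=o(1)$ and $xK(u)-J(u)\ge F(x)-o(n)$. Using this $u$ in $F(y)$ gives (5).

b) For a regular curve, let $q$ and $q'$ be near-maximizers at $\alpha n$ and $\alpha'n$. Adding the two instances of (5) gives $K(q')\ge K(q)-o(1)$, so $q'\ge q-o(1)$.

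For $z\le 2n$, the difference $\Phi_z(\Psi_1;\cdot)-\Phi_z(\Psi_2;\cdot)$ is nondecreasing up to $o(n)$. So the larger of $q_z(\Psi_1),q_z(\Psi_2)$ is a near-maximizer for $\Psi_1$, and the smaller is one for $\Psi_2$. Apply the preceding paragraph, taking $z=\alpha n$ if $\Psi_1$ is regular and $z=\alpha'n$ if $\Psi_2$ is regular. ■

### *Scenario 1: $h$ drawn from a known homogeneous prior*

Let $h\sim\pi$ on the unit sphere. Suppose we observe $k$ training pairs and the path $(A_s)_{s\le t}$, with $W$ independent of everything else. Denote this information by $\mathcal F_{k,t}$. Let $\ell(k,t)$ be its log-likelihood ratio against pure noise, and put
$$\hat h_{k,t}=\mathbb E[h\mid\mathcal F_{k,t}],\qquad V(k,t)=\mathbb E\|\hat h_{k,t}\|^2,\qquad G(k,t)=\mathbb E\,\ell(k,t).$$
Let $R(k,t)$ be the smallest average classification error attainable from $\mathcal F_{k,t}$.

Itô's formula gives, in the variable $t$,
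$$d\ell=\hat h^TdA-\tfrac12\|\hat h\|^2dt=\hat h^Td\widetilde W+\tfrac12\|\hat h\|^2dt,\tag{6}$$
where $\widetilde W$ is the innovations Brownian motion. Thus $\partial_tG=V/2$ and $G(0,\cdot)=\Psi_\pi$. Since $\hat h$ is a martingale,
$$\mathbb E\|\hat h_{k,t+s}-\hat h_{k,t}\|^2=V(k,t+s)-V(k,t).$$

Call a sequence of priors *homogeneous* if
$$\beta_n:=\sup_{k\le2n,\ t\le T}\mathbb E|\ell(k,t)-G(k,t)|=o(n).$$
For such priors let $w=\sqrt{n(1+\beta_n)}=o(n)$ and $\Delta(k,t)=V(k,t+w)-V(k,t)$. As $V$ is nondecreasing in $t$ and lies in $[0,1]$,
$$\int_0^\infty\Delta(k,t)\,dt\le w.\tag{7}$$

**Lemma 2.** *For homogeneous priors, uniformly in $k<2n$ and $t\le T-w$,*
$$\big|G(k+1,t)-G(k,t)-K(V(k,t))\big|+\big|R(k,t)-B(V(k,t))\big|\le C\Delta(k,t)^{1/4}+o(1).$$

*Proof:* We suppress $(k,t)$. By (6), the average $w^{-1}\int_t^{t+w}\|\hat h_{k,s}\|^2ds$ differs from its mean by at most $(4\beta_n+2\sqrt w)/w=o(1)$ in $L^1$. It differs from $\|\hat h\|^2$ by at most $2\sqrt\Delta$ in $L^1$, and its mean is within $\Delta$ of $V$. Therefore
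$$\mathbb E\big|\|\hat h\|^2-V\big|\le3\sqrt\Delta+o(1).\tag{8}$$

Write a new pair as the $p\times2$ matrix $Y=hX^T+Z$. Given $\mathcal F$, let $\mathsf P$ be the law of $(X,Y)$, and let $\mathsf P'$ be the law with $h$ replaced by $\hat h$. Given also $X$, the statistic $YX$ is sufficient for these two laws. Under $\mathsf P$ it is distributed as $A_{t+S}-A_t$, where $S=\|X\|^2$. Hence (6) gives
$$\kappa:=\mathbb ED(\mathsf P\|\mathsf P')=\tfrac12\mathbb E\int_0^S\big[V(k,t+s)-V\big]ds\le C\Delta+C/w.$$
The last step uses $\mathbb E[S;S>w]\le\mathbb ES^2/w$. Under $\mathsf P'$, the Bayes error for telling the two column laws apart is $B(\|\hat h\|^2)$. Pinsker's inequality gives $|R-\mathbb EB(\|\hat h\|^2)|\le\sqrt{\kappa/2}$. With (8), this proves the claim for $R$.

The increment of $G$ equals $\mathbb ED(\mathsf P_Y\|\mathsf N)$, where $\mathsf N$ denotes a standard normal law. The function $f=\log(d\mathsf P'_Y/d\mathsf N)$ is convex. Applying Jensen's inequality in $h$,
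$$D(\mathsf P_Y\|\mathsf N)\ge\mathbb E_{\mathsf P}f\ge\mathbb E_{\mathsf P'}f=K(\|\hat h\|^2).$$

For the upper bound, write $\hat h=\|\hat h\|v$ with $\|v\|=1$, and let $U=v^Th$. Under $\mathsf P'$, the part of $Y$ orthogonal to $v$ is standard normal and independent of $(X,v^TY)$. The chain rule and convexity of relative entropy give
$$D(\mathsf P_Y\|\mathsf N)\le\mathbb E[K(U^2)\mid\mathcal F]+D(\mathsf P\|\mathsf P').$$
Let $\sigma^2=\operatorname{Var}(U\mid\mathcal F)\le1$. Since $\mathbb E[U\mid\mathcal F]=\|\hat h\|$, the first term is at most $K(\|\hat h\|^2)+L\sigma$. Linear estimation of $U$ from $v^T(A_{t+1}-A_t)$ explains variance $\sigma^4/(1+\sigma^2)$, so $\mathbb E\sigma^4\le2\Delta$. Taking expectations and using (8) completes the proof. ■

**Theorem 1.** *For homogeneous priors and fixed $0<\alpha<\alpha'\le2$,*
$$R(\lfloor\alpha'n\rfloor,0)\le B(q_{\alpha n}(\Psi_\pi))+o(1),\qquad R(\lfloor\alpha n\rfloor,0)\ge B(q_{\alpha'n}(\Psi_\pi))-o(1).$$

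*Proof:* Let $\omega=\sqrt{nw}$, so that $w\ll\omega\ll n$. Define $J$ and $F$ from $\Psi_\pi$. We first show that
$$G(N,t)=F(N)+o(n)\qquad\text{for }N\le2n,\ t\le\omega.\tag{9}$$

Draw $t_N$ uniformly from $[0,\omega]$. Given nondecreasing functions $u_k:[0,\infty)\to[0,1]$, define backwards
$$t_k=t_{k+1}+2K'(u_k(t_{k+1})),\qquad k=N-1,\dots,0.$$
None of these maps decreases distances. So every $t_k$ has density at most $1/\omega$, and also $t_k\le T-w$. By (7), $\mathbb E\Delta(k,t_{k+1})\le w/\omega=o(1)$.

Put $V_k=V(k,t_{k+1})$, and abbreviate $u_k(t_{k+1})$ to $u_k$. Since $2K'\le w$,
$$G(k,t_k)-G(k,t_{k+1})=K'(u_k)V_k+O(\Delta(k,t_{k+1})).$$
Combining this with Lemma 2 and summing over $k$ yields
$$\mathbb EG(N,t_N)=\mathbb E\Big[\Psi_\pi(t_0)+\sum_{k<N}\big(K(V_k)-K'(u_k)V_k\big)\Big]+o(n).\tag{10}$$

First take $u_k\equiv q$. By convexity of $K$, the bracket is at least $\Phi_N(\Psi_\pi;q)$. Next take $u_k=V(k,\cdot)$, and write $\Psi_\pi(t_0)=ut_0/2-J(u)$ for a random $u\in[0,1]$. The bracket becomes
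$$\frac{ut_N}2-J(u)+\sum_{k<N}\big[K(V_k)+K'(V_k)(u-V_k)\big]\le\frac\omega2+NK(u)-J(u)\le\frac\omega2+F(N).$$
As $G$ is $1/2$-Lipschitz in $t$, these two bounds prove (9).

Now let $N=\lfloor\alpha n\rfloor$ and $N'=\lfloor\alpha'n\rfloor$. Draw $(k,t)$ uniformly from $\{N,\dots,N'-1\}\times[0,\omega]$. By Lemma 2, (7) and (9), the mean of $K(V(k,t))$ is $(F(N')-F(N))/(N'-N)+o(1)$. By (5),
$$K(q_{\alpha n})-o(1)\le\mathbb E_{k,t}K(V(k,t))\le K(q_{\alpha'n})+o(1).\tag{11}$$

It remains to remove the auxiliary observation. The chain rule gives
$$\sum_kI(A_t;\text{pair }k+1\mid\text{first }k\text{ pairs})\le I(A_t;h)\le\omega/2=o(n).$$
By Pinsker's inequality, the conditional laws of the next pair with and without $A_t$ differ by $o(1)$ in mean total variation, on average over $(k,t)$. With Lemma 2, this gives $R(k,0)=B(V(k,t))+o(1)$ outside a set of $(k,t)$ of probability $o(1)$.

By (11), the remaining set contains a point with $V(k,t)\ge q_{\alpha n}-o(1)$ and a point with $V(k,t)\le q_{\alpha'n}+o(1)$. Both claims follow from $R(N',0)\le R(k,0)\le R(N,0)$. ■

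### *Scenario 2: $h$ known only to lie in a set*

A least favorable prior on an arbitrary set need not be homogeneous. However, every finitely supported prior splits into a few homogeneous pieces and a remainder of negligible mass.

We use the following consequence of the Arzelà–Ascoli theorem. The $C$-Lipschitz functions on $[0,2n]\times[0,T]$ that vanish at the origin can be divided into at most $n$ *classes* of diameter $o(n)$ in the supremum norm. The same holds for curves on $[0,T]$.

**Lemma 3.** *a) The uniform prior on an orbit of a compact group of orthogonal matrices is homogeneous.*

*b) The support of any finitely supported prior $\pi$ on the sphere can be divided into at most $n$ cells with the following property. For every cell $\mathcal A$ of mass at least $n^{-2}$, the conditional prior $\pi_{\mathcal A}$ is homogeneous, and $\Psi_{\pi_{\mathcal A}}\approx\Psi_{\eta_\pi,h}$ for all $h\in\mathcal A$.*

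*Proof:* Condition on $h$. Let $\zeta$ be the change in $\ell$ caused by adding one sample $Y_i$ to the other observations. If $\hat h$ is the posterior mean given those observations, Jensen's inequality gives
$$\zeta\ge(\mathbb EX_i)\hat h^TY_i-\mathbb EX_i^2/2.$$
Also, $e^\zeta$ has mean one when $Y_i$ is standard normal. The Markov and Cauchy–Schwarz inequalities then give $\Pr(\zeta>s\mid h,X_i=x)\le e^{(x^2-s)/2}$. Hence $\mathbb E[\zeta^2\mid h]\le C$.

Moreover, $\ell$ is $1$-Lipschitz in $A_t$. The Efron–Stein and Gaussian Poincaré inequalities give $\operatorname{Var}(\ell(k,t)\mid h)\le Cn$.

Put $G_h=\mathbb E[\ell\mid h]$. In a), $G_h$ does not depend on $h$, which proves homogeneity.

In b), $G_h$ is $C$-Lipschitz by the bound on $\zeta$ and by (6). Equation (6) also gives $G_h(0,\cdot)=\Psi_{\eta_\pi,h}$. Interpolate linearly in $k$, and define the cells by the class of $G_h$.

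Let $\ell_{\mathcal A}$ be the log-likelihood ratio for $\pi_{\mathcal A}$. Then $\ell_{\mathcal A}\le\ell+2\log n$ and $\mathbb E_{\mathcal A}e^{\ell-\ell_{\mathcal A}}=1$. Thus $\mathbb E_{\mathcal A}|\ell-\ell_{\mathcal A}|\le1+2\log n$. For each fixed $h'\in\mathcal A$ it follows that $\mathbb E_{\mathcal A}|\ell_{\mathcal A}-G_{h'}|=o(n)$, uniformly in $(k,t)$. This proves both assertions. ■

**Theorem 2 (main result).** *Let $\varepsilon\in(0,1)$. There is $n_0(\varepsilon,\Lambda)$ such that the following hold for all $n\ge n_0$, all $p$, and all $P\in\mathcal P_\Lambda$.*

*a) For every nonempty set $\mathcal H$ of unit vectors in $\mathbb R^p$,*
$$B\big(q_{(1+\varepsilon)n}(\mathcal H)\big)-\varepsilon\ \le\ R_n(\mathcal H)\ \le\ B\big(q_{(1-\varepsilon)n}(\mathcal H)\big)+\varepsilon.$$

*b) For every denoiser $\eta$ there is a rule $\delta$ such that*
$$P_M^\delta(h)\le B\big(q_{(1-\varepsilon)n}(\Psi_{\eta,h})\big)+\varepsilon\qquad\text{for every unit vector }h.$$

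*The rules attaining the upper bounds can be chosen independently of $P\in\mathcal P_\Lambda$ and $\sigma_z$.*

*Proof:* We will use hold-out selection. Given $e^{o(n)}$ trained rules, choose the one with the fewest errors on a fixed positive fraction of the training pairs, kept aside for this purpose. By Hoeffding's inequality, its expected error exceeds that of each candidate by at most $o(1)$.

*Step 1: grouping the object laws.* Replace $X_i$ by zero when $|X_i|>n^{0.3}$, which has probability $O(n^{-1.2})$. Then round it randomly and without bias to a grid of mesh $n^{-0.6}$. The normal density has an integrable second derivative, so the two operations change the law of $X_i+\xi$ by $O(n^{-1.2})$ in total variation.

Record the $O(n^{0.9})$ grid probabilities to precision $n^{-3}$, and group the pairs $P$ by their records. There are $e^{o(n)}$ groups. For every $h$, two members of a group give laws for $n+1$ pairs that are $o(1)$ apart in total variation. So every rule has the same error under both, up to $o(1)$.

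*Step 2: a rule for one group.* Fix $\eta$ and a group $\mathcal C$, and suppose $\sigma_z$ is known. Let $r(h,P)=B(q_{(1-\varepsilon)n}(\Psi_{\eta,h}))$, computed under $P$. We claim that some rule using at most $(1-\varepsilon/4)n$ pairs has error at most $r(h,P)+o(1)$ for all $h$ and all $P\in\mathcal C$.

Randomized rules form a convex, weak-star compact subset of $L^\infty$, on which each error probability is affine and continuous. By the minimax theorem, it suffices to prove the claim on average under each finitely supported prior on $(h,P)$.

Divide the support of such a prior into at most $n$ parts by the class of $\Psi_{\eta,h}$. In one part, let $(h^*,P^*)$ minimize $r$. By Step 1 we may replace $P$ by $P^*$ throughout that part. Apply Lemma 3b to the conditional law $\pi$ of $h$ on the part. The cells of $\pi$-mass below $n^{-2}$ have total mass at most $1/n$.

For any other cell $\mathcal A$, the posterior mean under $\pi_{\mathcal A}$ has average risk no larger than that of $\eta$, at every $t$. Hence $\Psi_{\pi_{\mathcal A}}\succeq\Psi_{\eta,h^*}$. Train the Bayes rule for $(\pi_{\mathcal A},P^*)$ on $\lfloor(1-\varepsilon/2)n\rfloor$ pairs. By Theorem 1 and Lemma 1b, its average error on the cell is at most
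$$B\big(q_{(1-3\varepsilon/4)n}(\Psi_{\pi_{\mathcal A}})\big)+o(1)\le r(h^*,P^*)+o(1).$$
Hold-out selection among these at most $n^2$ rules, over all parts and cells, proves the claim.

*Step 3: unknown group and noise level.* From one unused observation $\sigma_zY$, compute $\hat\sigma=\|\sigma_zY\|/\sqrt p$. With probability $1-o(1)$ we have $|\log(\hat\sigma/\sigma_z)|\le n/\sqrt p$. For $p>n$ this follows from $\mathbb E(\|Y\|^2-p)^2\le Cp$. For $p\le n$ it follows from Markov's inequality and $\Pr(\|Y\|\le s)\le s$.

On this event, one of the scales $\hat\sigma e^{j/(n\sqrt p)}$, with integer $|j|\le n^2$, is within a factor $e^{1/(n\sqrt p)}$ of $\sigma_z$. Given $X_i$, dividing a sample by that scale instead of $\sigma_z$ costs at most $C(1+X_i^2)/n^2$ in relative entropy. The total effect on any error probability is therefore $o(1)$. Hold-out selection over all groups and scales proves b).

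For the upper bound in a), note that
$$\inf_\eta\sup_{h\in\mathcal H}r(h,P)=B(q_{(1-\varepsilon)n}(\mathcal H)).$$
In each group, choose $P$ and $\eta$ that jointly minimize $\sup_{h\in\mathcal H}r(h,P)$ to within $1/n$. By Step 1, the rule from Step 2 then meets the required bound for every member of the group. Select over groups and scales as before.

*Step 4: the lower bound.* We construct a single denoiser that performs well on all of $\mathcal H$. Call a regular curve $\Psi$ *good* if
$$B(q_{(1+\varepsilon/2)n}(\Psi))\le R_n(\mathcal H)+\varepsilon/2.$$
Let $\mathcal H_0\subset\mathcal H$ be a finite $1/n$-net. For any prior $\pi$ on $\mathcal H_0$, some cell $\mathcal A$ of Lemma 3b has mass at least $1/n$. The Bayes error for $\pi_{\mathcal A}$ is at most $R_n(\mathcal H)$. So $\Psi_{\pi_{\mathcal A}}$ is good for large $n$, by Theorem 1.

Say that $\eta$ *succeeds* at $h$ if $\Psi_{\eta,h}$ lies within the uniform $o(n)$ tolerance of Lemma 3b of a good curve. We have shown that $\eta_\pi$ succeeds with $\pi$-probability at least $1/n$, for every $\pi$. There are finitely many possible success sets in $\mathcal H_0$. Von Neumann's minimax theorem therefore gives a random denoiser that succeeds at each $h\in\mathcal H_0$ with probability at least $1/n$.

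There are at most $n$ classes of curves. So for each $h\in\mathcal H_0$ there is one good curve $\Psi^h$ such that, with probability at least $n^{-2}$, the random denoiser satisfies $\Psi_{\eta,h}\approx\Psi^h$. Among $n^3$ independent copies, one does so with probability at least $1-e^{-n}$.

Let $s=\sqrt n$. For $t\ge s$, apply all copies to $A_{t-s}$, and output the estimate closest to the independent vector
$$(A_t-A_{t-s})/s\sim\mathcal N(h,I/s).$$
For $t<s$, output zero. Expanding the squared distances and bounding the maximum of $n^3$ Gaussian variables shows that the risk exceeds that of each copy by at most $C\sqrt{(\log n)/s}=o(1)$.

Now average the output over the copies and over the law of $A_{t-s}$ given $A_t$, which does not involve $h$. By Jensen's inequality this gives a denoiser $\bar\eta$ with $\Psi_{\bar\eta,h}\succeq\Psi^h$ for all $h\in\mathcal H_0$.

Moving $h$ by $1/n$ changes the risk of any denoiser by $O(\sqrt T/n)=o(1)$ for $t\le T$. So at every $h\in\mathcal H$, the curve of $\bar\eta$ dominates a good curve in the sense of $\succeq$. Lemma 1b gives
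$$B\big(q_{(1+\varepsilon)n}(\Psi_{\bar\eta,h})\big)\le R_n(\mathcal H)+\varepsilon\qquad\text{for all }h\in\mathcal H.$$
By (4), this is the lower bound. ■

### *Scenario 3: Nothing known about $h$*

The truncation rule of [1] relies on knowing where the energy of $h$ lies. We now give the classifier no information about $h$. We compare it with an oracle that knows $P$, $\sigma_z$, and the set $\mathcal O(h)$ of signed permutations of $h$.

Let $\nu_h=\frac1{2p}\sum_j(\delta_{h_j}+\delta_{-h_j})$. For $\theta\sim\nu_h$, put
$$e_h(t)=p\,\mathbb E\big(\theta-\mathbb E[\theta\mid\sqrt t\,\theta+\xi]\big)^2.$$
Let $\Psi_h$ be the regular curve obtained from $e_h$ as in (2). It involves only a scalar estimation problem.

**Theorem 3.** *For $\varepsilon\in(0,1)$, $n\ge n_0(\varepsilon,\Lambda)$ and every $p$, there is a rule $\delta$, depending only on $n,p,\varepsilon,\Lambda$, such that for all unit $h$, all $P\in\mathcal P_\Lambda$ and all $\sigma_z$,*
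$$P_M^\delta(h)\le B\big(q_{(1-\varepsilon)n}(\Psi_h)\big)+\varepsilon,\qquad R_n(\mathcal O(h))\ge B\big(q_{(1+\varepsilon)n}(\Psi_h)\big)-\varepsilon.$$

*Proof:* Let $\mu_h$ be uniform on $\mathcal O(h)$. For priors $\mu,\mu'$, let $D_\tau(\mu\|\mu')$ be the relative entropy between the corresponding laws of $A_\tau$. The mismatched estimation identity [17], which also follows from (6), states that
$$D_\tau(\mu\|\mu')=\frac12\int_0^\tau\mathbb E_\mu\big[\|\eta_{\mu',t}(A_t)-h\|^2-\|\eta_{\mu,t}(A_t)-h\|^2\big]dt.\tag{12}$$
The integrand is nonnegative.

Quantize $h$ to a vector $g$ as follows. Set entries with $|h_j|<1/n$ to zero. Round the other magnitudes down to the grid $n^{-1}(1+\rho)^i$, where $\rho=n^{-1/3}$. There are at most $n^2$ nonzero entries and $d=O(n^{1/3}\log n)$ levels. So at most $(n^2+1)^d=e^{o(n)}$ orbits $\mathcal O(g)$ can arise, whatever $p$ is.

A symmetric mixture of $\mathcal N(\pm z,1)$ has relative entropy at most $\log\cosh(z^2)\le z^4/2$ from $\mathcal N(0,1)$, by the chi-square bound. Conditioning on the permutation and on the signs of the retained entries gives
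$$D_T(\mu_h\|\mu_g)\le\frac{T\rho^2}2+\frac{T^2}{2n^2}=o(n).$$
Let $\Pi$ be the uniform mixture of all the possible $\mu_g$. Then $\Pi\ge e^{-o(n)}\mu_g$, so $D_T(\mu_h\|\Pi)=o(n)$.

Next let $k_0$ count the zero entries of $g$, and let $k_1,\dots,k_d$ count the entries at each level. Put $\varphi(k)=k!\,e^k/k^k$ and $\varphi(0)=1$. This function is increasing and is at most $e\sqrt k$ for $k\ge1$. Thus $p$ independent draws from $\nu_g$ have exactly these counts with probability
$$\varphi(p)\Big/\prod_{i=0}^d\varphi(k_i)\ge(en)^{-d}=e^{-o(n)}.$$
Hence $\nu_g^{\otimes p}\ge e^{-o(n)}\mu_g$ and $D_T(\mu_h\|\nu_g^{\otimes p})=o(n)$. Among product laws in the second argument, relative entropy is minimized by the product of the true marginals. So $D_T(\mu_h\|\nu_h^{\otimes p})=o(n)$ as well.

The denoiser $\eta_\Pi$ has constant risk on $\mathcal O(h)$. The posterior mean for $\nu_h^{\otimes p}$ has risk $e_h$ there. By (12),
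$$\Psi_{\eta_\Pi,h}\approx\Psi_{\mu_h}\approx\Psi_h.\tag{13}$$
For the upper bound, apply Theorem 2b to $\eta_\Pi$ with $\varepsilon/2$, and then Lemma 1b. For the lower bound, $\mu_h$ is homogeneous by Lemma 3a. Apply Theorem 1 with $\alpha=1$ and $\alpha'=1+\varepsilon/2$, and then Lemma 1b. ■

## 4. EXAMPLES

Fix $P$, and suppose $\Psi(ns)/n\to\psi(s)$ on $[0,2L+2]$. The convergence is uniform because curves are Lipschitz. Letting $n\to\infty$ and then $\varepsilon\to0$, the numbers $q_{(1\pm\varepsilon)n}(\Psi)$ approach the set of maximizers of $\Phi_1(\psi;\cdot)$. In this section the rules are taken with $\varepsilon\to0$ sufficiently slowly.

**Known order.** As in [1], let $h$ be the normalized initial segment of a fixed unit vector $h^{full}\in\ell_2$, with $p\to\infty$. Keep the first $\lfloor\sqrt t\rfloor$ entries of $A_t/t$ and project onto the unit ball. The risk of this denoiser tends to zero as $t\to\infty$, uniformly in $p$. So $\psi(s)=s/2$ and $\Phi_1(\psi;q)=K(1)-\Gamma(1,q)$, which is maximized at $q=1$. Theorem 2b thus recovers the attainability of the Bayes risk in [1, Theorem 3b], without a Gaussian object.

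**Unknown order.** Now let the order and signs of the same entries be unknown. Let $a_1\ge a_2\ge\cdots$ be the sorted squared entries of $h^{full}$, and put $E_k=a_1+\dots+a_k$, with $E_0=0$.

**Corollary.** *Suppose $(\log p)/n\to c$. Then $R_n(\mathcal O(h))\to B(1)$ if $c=0$, and $R_n(\mathcal O(h))\to1/2$ if $c=\infty$. For $0<c<\infty$,*
$$R_n(\mathcal O(h))\to B(E_{k^*}),\qquad k^*=\arg\max_{k\ge0}\big[K(E_k)-ck\big],$$
*provided the maximizer is unique, as it is for all but countably many $c$. The rule of Theorem 3 attains these limits.*

*Proof:* Let $g$ retain the $k$ largest entries of $h$. The relative entropy $\Psi_{\mu_h}(t)$ is at least the mean, under $\mu_h$, of the log-likelihood ratio for $\mu_g$. Keeping only the correctly aligned term of that mixture gives
$$\Psi_{\mu_h}(t)\ge t\|g\|^2/2-k\log(2p).$$
By (13),
$$\liminf\Psi_h(ns)/n\ge\psi(s):=\sup_k(sE_k/2-ck)=\sum_j(sa_j/2-c)_+,$$
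where $\psi=0$ if $c=\infty$. For $c=0$, the matching upper bound is $\Psi_h(t)\le t/2$.

For $c>0$, let $t=ns$, and let $f$ be the scalar posterior mean in the definition of $e_h$. Then $\sum_j\mathbb Ef(\sqrt t\,h_j+\xi)^2\le1$. So some index $j'$ satisfies
$$h_{j'}^2+\mathbb Ef(\sqrt t\,h_{j'}+\xi)^2\le2/p.$$
For fixed $z>0$, the event $\{|f|>z\}$ therefore has probability $O(1/p)$ under a unit-variance normal law with mean $o(1)$. By the Neyman–Pearson lemma, its probability still tends to zero when the mean has magnitude at most $\lambda\sqrt{2\log p}$, for any fixed $\lambda<1$.

Hence each coordinate with $sa_j<2c$ contributes at least $a_j-o(1)$ to $e_h(ns)$. Fatou's lemma gives $\limsup\Psi_h(ns)/n\le\psi(s)$.

For $0<c<\infty$,
$$\Phi_1(\psi;q)=\max_k\big[K(E_k)-ck-\Gamma(E_k,q)\big],$$
whose maximizers are the $E_k$ for which $k$ maximizes $K(E_k)-ck$. For $c=0$ and $c=\infty$, the maximizers are $1$ and $0$, respectively. Theorem 3 completes the proof. ■

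Suppose the object is Gaussian and $h^{full}$ has infinitely many nonzero entries. Then $B$ is strictly decreasing and every $E_k<1$. Passing to subsequences in the proof shows that the Bayes risk is attainable over $\mathcal O(h)$ if and only if $\log p=o(n)$. This replaces the decay and growth conditions of [2] with a necessary and sufficient one.

Because $K$ is strictly convex, coordinates can be learned together when neither could be learned alone. Take $a=1$ and $b=10$ in (1), and let $h$ have two equal nonzero entries. Then $K(1/2)\approx3.71$ and $K(1)/2\approx4.30$. For $c$ between these values, the Bayes risk is attained. If either entry is removed from the sensor without rescaling the other, the minimax error tends to $1/2$.

## 5. CONCLUSIONS

We determined the asymptotic minimax error of sensing-aware classification for every set of sensing vectors, uniformly in the dimension. Prior knowledge enters through its effect on a Gaussian denoising problem, and the object enters through the scalar functions $K$ and $B$. Not knowing the object distributions or the noise level costs only a vanishing fraction of the training set. When the order and signs of the entries of $h$ are unknown, the same is true of not knowing their magnitudes.

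The results concern a scalar object in white Gaussian noise, as in [1]. The rules come from a minimax argument and are not claimed to be computationally efficient.
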